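# Storing Versus Recomputing Gradients in Decentralized Variance Reduction: Nearly Tight Bounds under Uniform Sampling in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** GT-SAGA and GT-SVRG minimize a strongly convex sum of smooth, possibly nonconvex, functions held by $n$ nodes with $m$ functions each. The first pays for variance reduction by storing gradients, the second by evaluating samples twice. We determine how far these costs can be cut. We consider arbitrary randomized methods in which each node keeps $sp$ bits in dimension $p$ and receives uniformly random samples that it cannot choose or foresee. On a data-independent schedule, a node may evaluate on average $r$ of every $m$ samples at several points, and may compute batch gradients at cost $m$. For condition number $Q$, at least polylogarithmic $m$, and quasi-polynomially large $p$, constant accuracy requires

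$$\widetilde\Omega\Big(m+\frac{m\sqrt Q}{(n(s+r))^{1/4}}\Big)$$

gradient computations per node. For $s,r\le m$ and sufficiently large local datasets, we give a method that matches this bound up to logarithmic factors in time and memory. One stored gradient is thus worth one repeated sample per pass. In the big data regime, linear speedup is possible exactly when $s+r\gtrsim Q^2/n$, again up to logarithmic factors.

## I. Introduction

We study the problem

$$\text{P1}:\quad \min_{x\in\mathbb R^p}F(x)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m f_{i,j}(x),$$

where node $i$ holds $f_{i,1},\dots,f_{i,m}$. Xin, Khan and Kar [1] solve P1 when each $f_{i,j}$ is $L$-smooth and $F$ is $\mu$-strongly convex. The components need not be convex. Let $Q=L/\mu$ and let $1-\sigma$ be the spectral gap of the network. Once $m\gg Q^2(1-\sigma)^{-2}$, their methods GT-SAGA and GT-SVRG need $O(m\log\frac1\epsilon)$ gradients per node, a linear speedup over SAGA [2] and SVRG [3].

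Both methods subtract an old gradient of the sampled component from a new one. GT-SAGA reads the old gradient from a table of $m$ vectors, and GT-SVRG recomputes it. The choice is presented in [1] as a trade-off between space and time, without a lower bound. We ask how much storage or recomputation is necessary, and at what rate one replaces the other.

*Related work:* Optimal decentralized rates for convex components are given in [4]. For nonconvex components, the total complexity $\widetilde O(nm+(nm)^{3/4}\sqrt Q)$ is attained in [5], [6] and is optimal under average smoothness [7]. A decentralized method for this class appears in [8]. The lower bounds in [4], [7], [9] do not depend on memory. Arjevani [10] shows that variance reduction needs the index of the sample. Hybrids of SAGA and SVRG [11], [12] give upper bounds only. The memory lower bounds in [13], [14] concern nonsmooth optimization and streaming regression, where the question is whether memory quadratic in the dimension helps. Time–space bounds under random queries appear in cryptography [15] and complexity theory [16].

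*Main contributions:*

1. We prove a lower bound in terms of storage and recomputation jointly, for uniformly sampled components in high dimension. Memory is counted in bits, and there is no linear-span assumption.
2. We match it up to logarithmic factors for all $s,r\le m$, provided that $m$ satisfies a condition weaker than the big data condition of [1].
3. We deduce the budget needed for linear speedup, which shows how far the table of GT-SAGA and the inner loop of GT-SVRG can be shortened.

The proof borrows hidden chains with dead zones from [9]. It also uses the observation, as in [15], that a small memory knows little about a randomly chosen mask. These ideas do not suffice, because a weak correlation with the next hidden direction already advances such a chain. We therefore separate consecutive directions by a product of hidden rotations, and show that the attainable correlation decays geometrically along the product.

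*Outline of the paper:* Section II gives the model and the algorithm, and Section III states the results. Section IV analyzes a general bounded-memory system. Sections V and VI prove the lower and upper bounds. Section VII concludes.

*Basic notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between lines. We set $\Lambda=\log(3nmQ)$ and $\Lambda_\epsilon=\log(3nmQ/\epsilon)$.

## II. Model and Algorithm Development

### A. The class of $(s,r)$-methods

Each node holds a string of $sp$ bits, initially independent of the problem. The nodes know $n,m,p,L,\mu$ and share a clock and a read-only random seed. There are two kinds of iteration.

- A *sampled iteration* takes one unit of time. Each node $i$ receives a fresh independent uniform index $j$, picks a point, and obtains $\nabla f_{i,j}$ there. If its sample is marked *repeated*, it may pick up to $m$ points instead.
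- A *batch iteration* takes $m$ units of time. Each node picks a point and obtains all its $m$ component gradients there.

The points are arbitrary measurable functions of the seed, the node's index and the current strings. The node then overwrites its string with an arbitrary measurable function of these and of the gradients it obtained. The seed alone determines which iterations are batch iterations and which samples are repeated.

An *$(s,r)$-method with running time $T$* uses at most $T$ units of time and at most $nrT/m$ repeated samples in total. Its output $x$ is a function of the seed and the final strings. It is *$\epsilon$-accurate* if, on every admissible problem, $\|x-x^*\|^2\le\epsilon$ with probability at least $2/3$.

With $w$-bit words, GT-SAGA has $s=O(mw)$ and $r=0$, while GT-SVRG has $s=O(w)$ and $r\le m$. In the lower bound, every node may read all strings. In the upper bound, nodes hear only from their in-neighbors.

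### B. A method for every budget

We place a thinned SVRG inside an accelerated proximal point loop, following [6], [17]. Scale the problem so that $L=1$, and set

$$\pi=\frac{\max\{s,r\}}m,\qquad \kappa=\min\{Q,\sqrt{nm\pi}\},\qquad \tau=\Big\lceil\frac{8\kappa}{n\pi}\Big\rceil,\qquad \gamma=\frac{\kappa}{2Q}.$$

Sums travel to node 1, and iterates travel back, along shortest-path trees.

**Algorithm 1.** Start from $x^0=y^0=0$. To obtain $x^k$, set $w=y=y^{k-1}$, run the following epoch $\lceil C\Lambda_\epsilon\rceil$ times, and take the final $w$.

1. All nodes evaluate their samples at $w$ for $\lceil Cm\Lambda_\epsilon\rceil$ iterations, adding up each component's gradient the first time it appears. This gives $\nabla F(w)$.
2. Set $x=w$ and do the following $\lceil6\kappa\rceil$ times. The nodes evaluate their samples at $x$ for $\tau$ iterations and *accept* each independently with probability $\pi$. Then
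$$x\leftarrow x-\frac12\Big[\nabla F(w)+\frac{x-y}\kappa+\frac1{n\tau\pi}\sum_{\text{accepted }(i,j)}\big(\nabla f_{i,j}(x)-\nabla f_{i,j}(w)\big)\Big].$$
3. Set $w=x$.

Finally, set $y^k=x^k+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(x^k-x^{k-1})$.

The old gradients $\nabla f_{i,j}(w)$ are supplied in one of two ways.

*Recomputing ($r\ge s$).* The acceptance coin is tossed before the index is drawn, and accepted samples are repeated.

*Storing ($r<s$).* Before the epoch, a coin is tossed for each triple $(i,j,h)$. It decides whether the $h$-th occurrence of $(i,j)$ in Step 2 is accepted. In Step 1, node $i$ stores $\nabla f_{i,j}(w)$ if one of the first $h_{\max}=\lceil C\Lambda_\epsilon\rceil$ coins of $(i,j)$ accepts.

## III. Main Results

**Assumption 1.** $F$ is $\mu$-strongly convex, and its minimizer satisfies $\|x^*\|\le1$.

**Assumption 2.** Each $\nabla f_{i,j}$ is $L$-Lipschitz.

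A problem is *admissible* if it satisfies both. The next assumption is used only for the upper bound.

**Assumption 3.** The directed network is known to the nodes and supports a doubly stochastic matrix $W$ with $\sigma=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$.

**Theorem 1 (Lower bound).** *Let $s\ge1$, $r\ge0$, $m\ge C\Lambda^3$ and $p\ge e^{C\Lambda^2}$. Every $\frac1{200}$-accurate $(s,r)$-method has running time*

$$T\ge c\Big(m+\frac{m\sqrt Q}{\Lambda^3\,(n(s+r))^{1/4}}\Big).$$

**Theorem 2 (Upper bound).** *Let Assumptions 1–3 hold, with $1\le s\le m$, $0\le r\le m$, $0<\epsilon<1$ and*

$$m\ge\frac{\min\{Q,\sqrt{n(s+r)}\}}{1-\sigma}.\tag{1}$$

*Algorithm 1 can be run with $O\big((sp+m)\log^2(3nmQp/\epsilon)\big)$ bits per node so that it is $\epsilon$-accurate with running time*

$$T=O\Big(\Big(m+\frac{m\sqrt Q}{(n(s+r))^{1/4}}\Big)\Lambda_\epsilon^3\Big).$$

*It uses no batch iterations and at most $nrT/m$ repeated samples, each evaluated twice.*

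Condition (1) holds for all $s,r\le m$ if $m\ge Q/(1-\sigma)$. It also holds for every $Q$ if $m\ge2n/(1-\sigma)^2$. The two theorems immediately give the following.

**Corollary 1 (The price of linear speedup).** *Let Assumption 3 and the hypotheses of Theorem 1 hold, with $m\ge Q^2(1-\sigma)^{-2}$. A $\frac1{200}$-accurate $(s,r)$-method with running time $Km$ must have*

$$s+r\ge\frac{c\,Q^2}{nK^4\Lambda^{12}}.$$

*Conversely, Algorithm 1 runs in time $O(m\Lambda_\epsilon^3)$ with $(s,r)=(\lceil Q^2/n\rceil,0)$, and also with $(s,r)=(1,Q^2/n)$.*

**Remark 1 (GT-SAGA and GT-SVRG).** Ignore logarithmic factors and consider the regime of Corollary 1. The table of $m$ gradients can be replaced by one of $1+Q^2/n$ gradients, and no encoding does better without repeated samples. GT-SVRG repeats about $Q^2(1-\sigma)^{-2}$ samples per pass. With $O(1)$ stored vectors, this can be lowered to $Q^2/n$ and, when $Q^2\gg n$, no further. Batch gradients do not substitute for either resource.

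**Remark 2 (The two ends of the curve).** At $s+r\asymp m$, the total work $nT$ has the order $nm+(nm)^{3/4}\sqrt Q$ known from [5]–[7], up to logarithms. For smaller budgets, the second term grows by the factor $(m/(s+r))^{1/4}$. At $n=1$, $r=0$ and polylogarithmic $s$, no method improves on full-batch accelerated gradient descent by more than logarithmic factors.

**Remark 3 (Scope).** The hard problems have nonconvex components and a large gradient variance at $x^*$. The assumptions of [1] permit both. Theorem 1 makes no claim about convex components, or about methods that choose or foresee their indices.

## IV. Lower Bound Analysis: A General Bounded-Memory System

### A. Preliminaries

Fix integers $D\ge1$, $N\ge8$, $d\ge2$ and reals $\bar s\ge1$, $0<\eta\le1$, $a>0$. Set $\omega=(N\bar s/\eta)^D$. A *unit* is a pair $u=(t,j)$ with $1\le t\le D$ and $1\le j\le N$, and $t$ is its *layer*. Draw independently:

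- Haar orthogonal $d\times d$ matrices $A_1,\dots,A_D$;
- $d\times d$ matrices $G_{t,j}$, $0\le j\le N$, with independent $\mathcal N(0,1/d)$ entries;
- a uniform unit vector $z\in\mathbb R^d$;
- for each unit $u$, a *mask* $b_u$, uniform on a torus $\mathbb T$.

Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and let $\mathbf 1=e_1+\dots+e_N$. For $\mathbf c\in\mathbb R^{N+1}$, define

$$G_t(\mathbf c)=\sum_j\mathbf c_jG_{t,j},\qquad X_t(\mathbf c)=G_t(\mathbf c)-A_tG_t(\mathbf c)^\top A_t.$$

Set $h_0=e_0$, $h_j=e_j-(1-\eta)\mathbf 1/N$ for $j\ge1$, and $\mathbf c^*=e_0+\mathbf 1/\eta$. The $h_j$ form a basis, and $\langle\mathbf c^*,h_j\rangle=1$ for all $j$. Finally, let

$$H_{t,j}=aA_t+G_t(h_j),\qquad U=A_D\cdots A_1.$$

The matrices $H_{t,0}$ are used only in the analysis.

*The system.* The state $\Sigma_k$ takes at most $e^{\bar sd}$ values. The initial state is any function of $(H_u,b_u)_u$, so it does not depend on $z$. Step $k$ has a deterministic number $\beta_k$ and a deterministic set $O_k$ of *open* units. Using fresh randomness, it draws one unit or none. The law of the draw depends only on $\Sigma_k$ and gives each unit probability at most $\beta_k$.

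- If no unit is drawn, $\Sigma_{k+1}$ is a randomized function of $(z,\Sigma_k)$.
- If $u\in O_k$ is drawn, it is a function of $(z,\Sigma_k,u,H_u,b_u)$.
- If $u\notin O_k$ is drawn, it is a function of $(z,\Sigma_k,u,Y_u)$, where $Y_u=b_u+\phi_{k,u}(z,\Sigma_k,H_u)\in\mathbb T$ and $\phi_{k,u}$ is arbitrary.

**Proposition 1.** *There are absolute constants $c_0\le1$ and $C_0$ with the following property. Suppose that*

$$\sum_k\beta_k\le c_0,\quad \sum_k\beta_k|O_k|\le\bar s,\quad \frac{c_0}4\le a^2\bar s\le c_0,\quad N\ge C_0\log\omega,\quad d\ge\omega^{C_0}.$$

*Then, for every $k$, every randomized function $x$ of $(z,\Sigma_k)$ with $\|x\|\le1$ satisfies $\mathbb E\langle x,Uz\rangle^2\le2^{-D}$.*

Within this section, $C$ does not depend on $c_0$ or $C_0$. We write $\mathrm{err}$ for any quantity bounded by $\omega^C/d$. The norms of the vectors and matrices in Section IV-B have $L^8$ norm at most $(\omega d)^C$. By Hölder's inequality, discarding an event of probability $\omega^Ce^{-d}$ therefore changes the expectations there by $\mathrm{err}$.

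We use two standard facts about relative entropy.

**(E1)** Suppose a law of a matrix $G$ has relative entropy $I$ with respect to the law of $G_{1,1}$. Then $\|\mathbb EG\|_F^2\le2I/d$. Also, $\mathbb E\|\Pi G\|_F^2\le2+4I/d$ for every orthogonal projection $\Pi$ of $\mathbb R^{d\times d}$ of rank at most $d$. Both follow from $\mathbb Eg\le I+\log\mathbb E_{\rm prior}e^g$, with $g$ linear and with $g=\frac d4\|\Pi G\|_F^2$.

**(E2)** Conditioning on an event of probability $e^{-\iota}$ gives relative entropy at most $\iota$. If a variable takes at most $e^K$ values, its observed value has $\iota>K+d$ with probability at most $e^{-d}$.

The first lemma converts knowledge of the signal into knowledge of the noise.

**Lemma 1.** *With $H=(H_{t,j})_{t\ge1,j\ge0}$,*

$$\mathbb E[U\mid H]=\Big(\frac{ad}{d-1}\Big)^D\,\mathbb E[X_D(\mathbf c^*)\cdots X_1(\mathbf c^*)\mid H].$$

*Proof.* The layers are independent given $H$, so we treat one layer and drop $t$. Knowing $H$ is equivalent to knowing all $G_j+a\mathbf c_j^*A$. The posterior density of $A$ with respect to Haar measure is thus proportional to $\exp(ad\langle Z,A\rangle)$, where $Z=G(\mathbf c^*)+a\|\mathbf c^*\|^2A$ is a function of $H$. Note that $X(\mathbf c^*)=Z-AZ^\top A$.

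For skew-symmetric $S$, differentiate the invariance of Haar measure under $A\mapsto e^{\theta S}A$ at $\theta=0$. This gives

$$\mathbb E[SA+ad\langle ZA^\top,S\rangle A\mid H]=0.$$

Multiply on the left by $S^\top=-S$, and sum over the $\binom d2$ elementary skew-symmetric matrices. Since $\sum S^\top S=(d-1)I$ and $\sum\langle M,S\rangle S=M-M^\top$, we obtain $(d-1)\mathbb E[A\mid H]=ad\,\mathbb E[Z-AZ^\top A\mid H]$. ∎

The second lemma is an elementary Gaussian analogue of Haagerup's inequality [18].

**Lemma 2.** *With probability at least $1-D^2e^{-d}$, for all $0\le q<t\le D$ and all unit vectors $x,y$,*

$$\sum_{j_{q+1},\dots,j_t}\langle x,X_t(e_{j_t})\cdots X_{q+1}(e_{j_{q+1}})y\rangle^2\le C^{t-q}.$$

*In particular, $\|X_t(\mathbf c)\|\le C\|\mathbf c\|$ for all $\mathbf c$.*

*Proof.* Fix $q$ and use induction on $t$, conditioning on $A$ and on the lower layers. Let $M(y)$ have as columns the products up to layer $t-1$ applied to $y$. Suppose $\|M(y)\|\le v$ for all unit $y$. This holds with $v=1$ for the empty product.

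The square root of the sum is the supremum of $\sum_j\langle x,X_t(e_j)M(y)\xi_j\rangle$ over arrays with $\sum_j\|\xi_j\|^2=1$. This form is trilinear in $(x,y,\xi)$. Each argument has dimension at most $d$, since $(N+1)^D\le d$. For fixed unit arguments, the form is a centered Gaussian of variance at most $4v^2/d$. A union bound over three $\frac16$-nets, each of size at most $13^d$, bounds its supremum by $Cv$ except with probability $e^{-d}$. ∎

We will reveal a set $R$ of units to an observer. Let $\mathcal E_t(R)$ be the span of $h_0$ and the $h_j$ with $(t,j)\in R$. Let $\mathbf c_t(R)$ be the projection of $\mathbf c^*$ on $\mathcal E_t(R)^\perp$. Call $R$ *regular* if it contains at most $3N/4$ units of each layer.

Suppose $R$ contains $\nu<N$ units of layer $t$. With $\theta=1-\eta^2$ and $u=(t,j)\notin R$, set

$$\vartheta=\frac\theta{N-\theta\nu},\qquad h_u'=h_j+\vartheta\sum_{(t,i)\in R}h_i,\qquad \hat h_u=\frac{h_u'}{\|h_u'\|},\qquad \gamma_u=\langle\mathbf c^*,\hat h_u\rangle.$$

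**Lemma 3.** *Let $u,u'$ range over the units of layer $t$ outside $R$.*

*(a) $h_u'\perp\mathcal E_t(R)$ and $\langle h_u',h_{u'}'\rangle=1_{u=u'}-\vartheta$.*

*(b) $\sum_u\gamma_u\hat h_u=\alpha\,\mathbf c_t(R)$ for some $\alpha\in[0,1]$.*

*(c) If $R$ is regular, then $\|h_u'\|^2\ge\frac12$ and $\gamma_u^2\le32$.*

*Proof.* Part (a) follows from $\langle h_i,h_j\rangle=1_{i=j}-\theta/N$ for $i,j\ge1$. Hence $\gamma_u=(1+\nu\vartheta)/\sqrt{1-\vartheta}$ for every $u$. The $\hat h_u$ form a basis of $\mathcal E_t(R)^\perp$. Taking inner products with them gives (b), with $\alpha=(1-(N-\nu)\vartheta)/(1-\vartheta)$. For regular $R$ we have $\vartheta\le4/N$, which gives (c). ∎

### B. Auxiliary results

Let $\zeta_1,\dots,\zeta_D$ be standard Gaussian vectors in $\mathbb R^{N+1}$, independent of each other and of everything else. Let $\zeta_t(R)$ be the projection of $\zeta_t$ on $\mathcal E_t(R)$. Define $w_0=v_0=z$ and

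$$w_t(R)=X_t(\mathbf c_t(R))\,v_{t-1}(R),\qquad v_t(R)=X_t\big(\mathbf c_t(R)+\zeta_t(R)\big)\,v_{t-1}(R).$$

We omit $R$ when it is fixed. With the empty product equal to $I$,

$$v_{t-1}=\sum_{q<t}Z_{t,q}w_q,\qquad Z_{t,q}=X_{t-1}(\zeta_{t-1}(R))\cdots X_{q+1}(\zeta_{q+1}(R)).\tag{2}$$

Let $\mathcal F^-(R)$ be generated by $A$, $z$, $\zeta$, the $H_{t,0}$, and $(H_u,b_u)_{u\in R}$. It determines $G_t$ on $\mathcal E_t(R)$. Given $\mathcal F^-(R)$, the restriction of $G_t$ to $\mathcal E_t(R)^\perp$ and the unrevealed masks keep their prior law.

Fix a step $k$. Let $\mathcal F(R)$ be generated by $\mathcal F^-(R)$ and $\Sigma_k$, and let $P_R=\mathbb E[\,\cdot\mid\mathcal F(R)]$. For $u\notin R$, write $R+u=R\cup\{u\}$ and $\partial_u=P_{R+u}-P_R$. We track

$$K_t(R)=\mathbb E\|P_Rw_t(R)\|^2,\qquad V_t(R)=\sum_{u\notin R}\mathbb E\|\partial_uw_t(R+u)\|^2,$$

adding a superscript $k$ when needed. Note that $K_0=1$. The purpose of $R$ is to account for information that the state holds in masked form and that later samples could unmask.

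Let $u\notin R$ lie in layer $l$. If $l\le t$, let $w_{t,u}$ be $w_t(R)$ with its layer-$l$ factor replaced by $X_l(\hat h_u)$. If $l>t$, let $w_{t,u}=0$. Then

$$w_t(R+u)=w_t(R)-\gamma_uw_{t,u}+1_{l<t}\,\xi_uw_{t,u},\qquad \xi_u=\langle\zeta_l,\hat h_u\rangle.\tag{3}$$

Neither $w_t(R)$ nor $w_{t,u}$ depends on the standard Gaussian $\xi_u$.

**Lemma 4.** *For every $R$ and $t$,*

$$V_t(R)\le\sum_{u\notin R}\big(K_t(R+u)-K_t(R)\big)+2DK_t(R).$$

*Proof.* By orthogonality, $\mathbb E\|\partial_uw_t(R+u)\|^2=K_t(R+u)-\mathbb E\|P_Rw_t(R+u)\|^2$. Averaging over $\xi_u$ in (3) gives

$$\mathbb E\|P_Rw_t(R+u)\|^2\ge K_t(R)-2\,\mathbb E\langle P_Rw_t,P_R\gamma_uw_{t,u}\rangle.$$

By Lemma 3(b), the sum of $\gamma_uw_{t,u}$ over a layer $l\le t$ is $\alpha$ times the average of $w_t$ over $\zeta_l$. By the Jensen and Cauchy–Schwarz inequalities, the inner products of one layer thus sum to at most $K_t(R)$. ∎

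For $u\notin R$, let $\mathcal H_u$ be generated by $\mathcal F(R)$ and one more variable. This variable is $Y_u$ if $u\notin O_k$. If $u\in O_k$, it is the state that would follow a draw of $u$. In both cases $\mathcal F(R)\subseteq\mathcal H_u\subseteq\mathcal F(R+u)$. Let $P_u'=\mathbb E[\,\cdot\mid\mathcal H_u]$.

**Lemma 5.** *Let $R$ be regular and $q<t$. Let $u$ range over the units of layer $t$ outside $R$, and put $X_u=X_t(\hat h_u)$. Let $y$ be $P_Rw_q$ or $\partial_uw_q$.*

*(a) $\mathbb E\|P_u'(X_uZ_{t,q}y)\|^2\le C^{t-q}\,\bar s\,\mathbb E\|y\|^2+\mathrm{err}$. If $q=t-1$, the factor $\bar s$ can be dropped.*

*(b) $\sum_{u\notin O_k}\mathbb E\|P_u'(X_uZ_{t,q}P_Rw_q)\|^2\le C^{t-q}\,\bar s\,K_q+\mathrm{err}$.*

*Proof.* Expand $Z_{t,q}=\sum_{\mathbf i}\xi_{\mathbf i}Z_{\mathbf i}$ in orthonormal bases of $\mathcal E_{q+1},\dots,\mathcal E_{t-1}$. The $\xi_{\mathbf i}$ are orthonormal products of Gaussians on which $y$ does not depend. Hence

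$$\mathbb E\|P_u'(X_uZ_{t,q}y)\|^2=\mathbb E\sum_{\mathbf i}\|p_{\mathbf i}\|^2,\qquad p_{\mathbf i}=P_u'(X_uZ_{\mathbf i}y).$$

Restricting to subspaces can only decrease the sum in Lemma 2. Applying that lemma to each row of a matrix $M$ shows that

$$\sum_{\mathbf i}\|MZ_{\mathbf i}y'\|^2\le C^{t-q}\|M\|_F^2\|y'\|^2\quad\text{for all }M,y',\tag{4}$$

outside an $\mathcal F^-(R)$-measurable event of probability at most $D^2e^{-d}$.

(a) The claim for $q=t-1$ follows from $\|X_u\|\le C$. In general, let $I_u$ be the relative entropy of the law of $G_t(\hat h_u)$ given $\mathcal H_u$, with respect to its prior. We claim that $I_u\le3\bar sd$ except with probability $e^{-d}$.

For open $u$, apply (E2) to the pair of states. For other $u$, fix a state value $\varsigma$ and let $Y^\varsigma=b_u+\phi_{k,u}(z,\varsigma,H_u)$. This variable is independent of $\mathcal F^-(R)$ and $G$ jointly. On the event $\Sigma_k=\varsigma$, we therefore have

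$$I_u\le-\log\mathbb P(\Sigma_k=\varsigma\mid\mathcal F^-(R),Y^\varsigma).$$

So $\mathbb P(\Sigma_k=\varsigma,\ I_u>3\bar sd)\le e^{-3\bar sd}$, and summing over $\varsigma$ proves the claim.

Put $S=\sum_{\mathbf i}\|p_{\mathbf i}\|^2$, and consider the $\mathcal H_u$-measurable linear map

$$\mathcal L(G)=\sum_{\mathbf i}Z_{\mathbf i}^\top(G-A_tG^\top A_t)^\top p_{\mathbf i}\in\mathbb R^d.$$

It has rank at most $d$. By (4), $\|\mathcal L(G)\|^2\le4C^{t-q}S\|G\|_F^2$. Then (E1) gives $P_u'\|\mathcal L(G_t(\hat h_u))\|^2\le4C^{t-q}S(2+4I_u/d)$. Since $S=P_u'\langle\mathcal L(G_t(\hat h_u)),y\rangle$, the Cauchy–Schwarz inequality yields

$$S\le4C^{t-q}(2+4I_u/d)\,P_u'\|y\|^2.$$

Taking expectations proves (a).

(b) Here $p_{\mathbf i}=(P_u'X_u)Z_{\mathbf i}P_Rw_q$. Let $\iota$ be minus the logarithm of the probability of the observed $\Sigma_k$ given $\mathcal F^-(R)$. By (4) and (E2), it suffices to show that

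$$\sum_{u\notin O_k}P_R\|P_u'X_u\|_F^2\le16\iota/d.\tag{5}$$

Let $G'$ be an independent copy of $G_{1,1}$, and set $\widehat G_u=G_t(h_u')+\sqrt\vartheta\,G'$. By Lemma 3(a), the $\widehat G_u$ are independent copies of $G_{1,1}$ given $\mathcal F^-(R)$. By Lemma 3(c), $\|P_u'X_u\|_F^2\le8\|P_u'\widehat G_u\|_F^2$.

Let $\mathrm{KL}$ denote relative entropy of the law given $\mathcal F(R)$ with respect to the prior, with uniform reference measure for $Y_u$. Conditional versions are averaged over the conditioning variable. The chain rule and convexity give

$$\mathrm{KL}(\widehat G_u\mid Y_u)\le\mathrm{KL}(\widehat G_u)+\mathrm{KL}(Y_u\mid G,G')=\mathrm{KL}(\widehat G_u)+\mathrm{KL}(b_u\mid G,G').$$

The equality holds because $Y_u$ is a translate of $b_u$ once $G$ is given. Relative entropy is superadditive for product priors, so the right sides sum to at most $\mathrm{KL}(G,G',b)\le\iota$. Now (E1) gives (5). ∎

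**Lemma 6.** *For regular $R$ and $t\ge1$,*

$$K_t^{k+1}\le K_t^k+\beta_k\Big[CV_t^k+\sum_{q<t}(C\bar s)^{t-q}\Big(\Big(1+\frac{|O_k|}{\bar s}\Big)K_q^k+V_q^k\Big)+\mathrm{err}\Big].$$

*For every $R$, we have $K_t^{k+1}\le K_t^k+\beta_k\omega^C$.*

*Proof.* Drawing no unit, or a unit of $R$, adds no information to $\mathcal F(R)$. Given $\Sigma_k$, the draw is independent of all other variables. Hence

$$K_t^{k+1}\le K_t^k+\beta_k\sum_{u\notin R}\mathbb E\|(P_u'-P_R)w_t\|^2.\tag{6}$$

This proves the last claim. Now let $R$ be regular. The orthogonal projection $P_u'-P_R$ is dominated by $\partial_u$.

If $u$ lies in a layer above $t$, then $w_t(R+u)=w_t$. If it lies below $t$, write $w'=w_t-\gamma_uw_{t,u}$. By (3) and the Cauchy–Schwarz inequality,

$$\mathbb E\|\partial_uw_t\|^2\le(1+\gamma_u^2)\big(\mathbb E\|\partial_uw'\|^2+\mathbb E\|\partial_uw_{t,u}\|^2\big)=(1+\gamma_u^2)\,\mathbb E\|\partial_uw_t(R+u)\|^2.$$

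If $u$ lies in layer $t$, then $w_t=w_t(R+u)+\gamma_uX_uv_{t-1}$. The sum in (6) is therefore at most

$$CV_t+C\sum_{u\text{ in layer }t,\ u\notin R}\mathbb E\|P_u'(X_uv_{t-1})\|^2.$$

Expand $v_{t-1}$ by (2), and use $\|\sum_{q<t}y_q\|^2\le\sum_{q<t}2^{t-q}\|y_q\|^2$. Since $X_uZ_{t,q}$ is $\mathcal F(R+u)$-measurable, we may replace $w_q$ by $P_{R+u}w_q=P_Rw_q+\partial_uw_q$. Up to $\mathrm{err}$, three kinds of term remain.

- The terms with $\partial_uw_q$ sum to at most $C^{t-q}\bar sV_q$, by Lemma 5(a) and $w_q(R+u)=w_q$.
- The terms with $P_Rw_q$ and $u\notin O_k$ sum to at most $C^{t-q}\bar sK_q$, by Lemma 5(b).
- Each term with $P_Rw_q$ and $u\in O_k$ is at most $C^{t-q}\bar s^{\,t-q-1}K_q$, by the two cases of Lemma 5(a).

Adding these bounds proves the lemma. ∎

### C. Proof of Proposition 1

*Initial state.* Let $t\ge1$, and write $v_{t-1}=Mz$. Conditioning also on all layers below $t$ can only increase $K_t^0$. The conditional mean of $w_t$ then becomes $\bar XMz$, where $\bar X$ is the conditional mean of $X_t(\mathbf c_t)$. Both $\bar X$ and $M$ are independent of $z$. By (E1) and (E2), $\|\bar X\|_F^2\le16\bar s\|\mathbf c^*\|^2$ except with probability $e^{-d}$. Thus

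$$K_t^0(R)\le\mathbb E\|\bar XM\|_F^2/d=\mathrm{err}.$$

*Evolution.* Let $R$ contain each unit independently with probability $\rho\le\frac12$. By Hoeffding's inequality, $R$ is irregular with probability at most $De^{-N/8}$. With $C$ from Lemma 6, set

$$\Phi_k(\rho)=\sum_{t=0}^D(2C\bar s)^{-t}\,\mathbb E_RK_t^k(R),$$

and define $\bar V_k(\rho)$ in the same way from the $V_t^k$. Then $\Phi_k\ge1$. For large $C_0$ we have $\Phi_0\le2$, and the error terms and irregular sets together contribute at most $\beta_k$ to step $k$. Summing Lemma 6 over $t$ gives

$$\Phi_{k+1}\le(1+\varepsilon_k)\Phi_k+C'\beta_k\bar V_k,\qquad \varepsilon_k=\beta_k(2+|O_k|/\bar s),\quad C'=C+1.$$

The hypotheses give $\sum_k\varepsilon_k\le3$.

For any set function $K$, differentiating the product measure gives the Margulis–Russo formula

$$\mathbb E_R\sum_{u\notin R}\big(K(R+u)-K(R)\big)=(1-\rho)\frac{d}{d\rho}\mathbb E_RK(R).$$

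Lemma 4 therefore implies $0\le\bar V_k\le(1-\rho)\Phi_k'+2D\Phi_k$. It follows that $\Psi_k=(1-\rho)^{-2D}\Phi_k$ is nondecreasing and satisfies

$$\Psi_{k+1}\le(1+\varepsilon_k)(\Psi_k+C'\beta_k\Psi_k').$$

Let $\rho_k=\frac12-C'\sum_{l<k}\beta_l$, which is at least $\frac14$ for small $c_0$. Integrating and using monotonicity,

$$\int_0^{\rho_{k+1}}\Psi_{k+1}\le(1+\varepsilon_k)\Big(\int_0^{\rho_{k+1}}\Psi_k+C'\beta_k\Psi_k(\rho_{k+1})\Big)\le(1+\varepsilon_k)\int_0^{\rho_k}\Psi_k.$$

Hence $\Phi_k(0)\le4e^34^D$. After enlarging $C$, we get $K_t^k(\emptyset)\le(C\bar s)^D$ for all $t$ and $k$.

*From noise to signal.* Let $w^*=X_D(\mathbf c^*)\cdots X_1(\mathbf c^*)z$. We have $\zeta_t(\emptyset)=\xi_te_0$ with independent standard Gaussians $\xi_t$. The vector $v_D(\emptyset)$ is affine in each $\xi_t$, and it equals $w^*$ when all $\xi_t=1$. The Cauchy–Schwarz inequality, (2) and Lemma 2 give

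$$\mathbb E\|P_\emptyset w^*\|^2\le2^D\,\mathbb E\|P_\emptyset v_D\|^2\le(C\bar s)^D.$$

Define $\chi=a^{-D}\langle x,H_{D,0}\cdots H_{1,0}z\rangle$. The $G_{t,0}$ are independent of $(A,z,x)$. Expanding the product therefore gives

$$\mathbb E[\chi\mid A,z,x]=\langle x,Uz\rangle,\qquad \mathbb E\chi^2\le1+(1+a^{-2})^D/d\le2,$$

where $C_0$ is chosen after $c_0$. The vector $\chi x$ is a function of $H$ and of variables independent of $(A,G)$, so Lemma 1 applies. It is also $\mathcal F(\emptyset)$-measurable up to independent randomness. Thus

$$\mathbb E\langle x,Uz\rangle^2=\mathbb E\langle\chi x,Uz\rangle=\Big(\frac{ad}{d-1}\Big)^D\mathbb E\langle\chi x,P_\emptyset w^*\rangle\le\sqrt2\,(4Ca^2\bar s)^{D/2}.$$

This is at most $2^{-D}$ for small $c_0$. ∎

## V. Lower Bound Analysis of $(s,r)$-Methods

### A. The hard problems

Set $D=\lceil C_1\Lambda\rceil$ for a large absolute constant $C_1$, and

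$$N=\Big\lfloor\frac{n\lfloor m/2\rfloor}D\Big\rfloor,\qquad \bar s=24Dn(s+r),\qquad a=\frac12\sqrt{\frac{c_0}{\bar s}},\qquad \lambda=\frac{2Na}{nm}.$$

For an even integer $\ell$, chosen below, set

$$\bar\ell=\ell(D+1),\qquad B=2\sqrt{\bar\ell},\qquad \delta=\frac1{4\ell},\qquad \mu_0=\eta=\frac\lambda{100\bar\ell^2}.$$

Split $x\in\mathbb R^p$ into blocks $x_0,\dots,x_D$ of dimension $d_0=\lfloor p/(D+1)\rfloor$ and a remainder. Draw $A_t$ and $H_u$ as in Section IV, in dimension $d_0$. Independently, draw uniformly random orthonormal vectors $z_1,\dots,z_\ell$, and masks $b_u$ uniform on $[-B',B')^p$ for a large $B'$.

Define the $\bar\ell$ orthonormal linear forms $y_{i,t}(x)=\langle x_t,A_t\cdots A_1z_i\rangle$, for $1\le i\le\ell$ and $0\le t\le D$. With the convention $y_{0,D}=1$, define the *gates*

$$g_i(x)=\tfrac12\big(|y_{i,D}(x)-y_{i+1,0}(x)|-\delta\big)_+^2,\qquad 0\le i<\ell,$$

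and let

$$q(x)=\frac\lambda2\sum_{t=1}^D\big(\|x_t\|^2+\|x_{t-1}\|^2\big)+\lambda\sum_ig_i(x).$$

Fix a smooth function $\psi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Group the components of each node into $\lfloor m/2\rfloor$ pairs, and assign the $DN$ units to distinct pairs. The two components of unit $u=(t,j)$ are

$$f_u^\pm(x)=\psi\Big(\frac{\|x\|}B\Big)\big(q(x)-x_t^\top H_ux_{t-1}\big)+\mu_0\|x\|^2+C_2(\|x\|-B)_+^2\pm\langle b_u,x\rangle.$$

All other components have the same form without the terms in $H_u$ and $b_u$.

Let $\mathcal G$ be the event that $\|G_t(h_j)\|\le3$ and $\|G_t(\mathbf 1)\|\le3\sqrt N$ for all units $(t,j)$. By the standard Gaussian norm bound, $\mathbb P(\mathcal G)\ge1-D(N+1)e^{-d_0/2}\ge0.99$.

**Lemma 7.** *There are absolute constants $C_2$ and $L_0\ge1$ such that the following hold on $\mathcal G$. All components are $L_0$-smooth, and $F$ is $\mu_0$-strongly convex. Moreover, $\|x^*\|\le B$, and $y_{i,t}(x^*)\ge\frac12$ for all $i,t$.*

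*Proof.* The function multiplying $\psi$ has a $C$-Lipschitz gradient. On the ball of radius $3B$, its value is $O(B^2)$ and its gradient is $O(B)$. The product therefore has a $C$-Lipschitz gradient, which gives smoothness. On $\|x\|\ge2B$, the Hessian of the radial term is at least $C_2I$, which dominates that product for large $C_2$.

Since $\sum_{j\ge1}h_j=\eta\mathbf 1$, on $\|x\|\le2B$ we have

$$F(x)=\lambda\Gamma(x)+\mu_0\|x\|^2-\frac{2\eta}{nm}\sum_tx_t^\top G_t(\mathbf 1)x_{t-1}+C_2(\|x\|-B)_+^2,$$

where $\Gamma(x)=\frac12\sum_t\|x_t-A_tx_{t-1}\|^2+\sum_ig_i(x)$ is convex. The third term has Hessian norm at most $12\eta\sqrt N/(nm)\le\mu_0$. So $\nabla^2F\succeq\mu_0I$ almost everywhere. As $\nabla F$ is Lipschitz, $F$ is $\mu_0$-strongly convex.

Let $x^\circ$ have blocks $A_t\cdots A_1\sum_iz_i$ and zero remainder. Then $\Gamma(x^\circ)=0$ and $\|x^\circ\|^2=\bar\ell$, so $F(x^\circ)\le\frac32\mu_0\bar\ell$. On the sphere of radius $B$ we have $F\ge2\mu_0\bar\ell$. By convexity, $\|x^*\|<B$, and hence $\Gamma(x^*)\le3/(200\bar\ell)$.

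Consider the sequence $1,y_{1,0},\dots,y_{1,D},y_{2,0},\dots,y_{\ell,D}$ at $x^*$. By the Cauchy–Schwarz inequality, its total variation is at most $\ell\delta+\sqrt{2\bar\ell\,\Gamma(x^*)}<\frac12$. ∎

### B. Proof of Theorem 1

*The term $m$.* Let all components equal $\frac L2\|x\|^2$, except that $f_{1,1}$ has the extra term $\pm nmL\langle e,x\rangle$, with a fixed unit vector $e$ and a random sign. In time $m/4$, this component is seen with probability at most $\frac14$. The success probability is then at most $\frac58$. Hence $T>m/4$.

*Choice of $\ell$.* We have $L_0/\mu_0\le C\ell^2D^{7/2}\sqrt{n(s+r)}$. If $\ell=4$ violates $L_0/\mu_0\le Q$, the claimed bound is $O(m)$ and we are done. Otherwise, take the largest even $\ell$ with $L_0/\mu_0\le Q$. Then

$$\ell\ge\frac{c\sqrt Q}{D^{7/4}(n(s+r))^{1/4}},\qquad \bar\ell^2\le Q,\qquad \bar s\le Q^2,\qquad \frac1\eta\le Q.\tag{7}$$

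On $\mathcal G$, the rescaling $f\mapsto\frac L{L_0B^2}f(B\,\cdot)$ makes the problem admissible. We work with the unscaled problem, where the target squared error is $B^2/200$.

*Windows.* Fix the seed, and let $\tau_0=\lfloor c_0m/(3D)\rfloor$. Cut the run into windows. A window ends as soon as it contains a batch iteration, $\tau_0$ sampled iterations, or at least $n(r+1)$ repeated samples. Each window has at most $n(r+2)$ repeated samples, and there are at most $3T/\tau_0+1$ windows.

Suppose that $T\le\tau_0\ell/12$, so that there are at most $\ell/2$ windows. We show that the method fails. By (7), this proves the theorem.

*A modified run.* We change the answers in two ways.

- In window $i$, delete the gates $g_i,g_{i+1},\dots$ from all components.
- The answer for $f_u^\pm$ then has the form $\pm(b_u+\phi)+v$. Here $\phi$ depends only on the query, the sign and $H_u$. The vector $v$ depends only on the query, $z_1,\dots,z_i$ and $Uz_1,\dots,Uz_{i-1}$. For samples that are not repeated, reduce $b_u+\phi$ modulo $2B'$ into $[-B',B')^p$.

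On $\mathcal G$ we have $\|\phi\|\le CB$ for every query. For large $B'$, with probability at least $0.99$, no mask coordinate is within $CB$ of $\pm B'$. On these two events, the second change has no effect.

*Window $i$ of the modified run is a system of Section IV.* Condition on the following:

- all indices drawn before the window;
- for each draw in the window, whether it is the first member of a pair, the second, or unpaired;
- the vectors $A_t\cdots A_1z_{i'}$ for $i'<i$ and $0\le t\le D$, whose span in block $t$ we call $S_t$;
- all blocks of each $G_{t,j}$ except the one mapping $S_{t-1}^\perp$ to $S_t^\perp$.

Choose orthonormal bases of the spaces $S_t^\perp$, which have dimension $d=d_0-i+1$. The restrictions of the $A_t$ are independent Haar matrices, and $z=z_i$ is an independent uniform unit vector. Each $H_u$ is determined by its remaining block. After multiplication by $\sqrt{d_0/d}$, these blocks have the law in Section IV, with a signal strength in $[a,2a]$. The strings at the start of the window are functions of these blocks and the masks, and do not involve $z_i$.

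Process each sampled iteration one node at a time, in a fresh uniformly random order. The state consists of the old strings, the new strings, and the set of processed nodes. It takes at most $2^{3nsp}\le e^{\bar sd}$ values. When $n'$ nodes remain, each unit is drawn with probability at most $\beta_k=3/(n'm)$. Let $O_k$ consist of the units at the nodes whose sample is repeated in this iteration. Since $1+\log n\le D$,

$$\sum_k\beta_k\le\frac{3D\tau_0}m\le c_0,\qquad \sum_k\beta_k|O_k|\le\frac{3D}m\cdot\frac m2\cdot n(r+2)\le\bar s.$$

By (7), $\log\omega=O(\Lambda^2)$. The assumptions on $m$ and $p$ thus give the last two conditions of Proposition 1.

*The deleted gates are inactive.* Every query $x$ of window $i$, including a final batch query, is a randomized function of a state of this system. Proposition 1 gives

$$\mathbb E\big[y_{i,D}(x)^2\,1_{\|x\|\le3B}\big]\le9B^22^{-D}.$$

The modified run through window $i$ does not involve $z_{i'}$ for $i'>i$. Since $1/(d_0-\ell)\le2^{-D}$, the same bound holds for every $y_{i',t}(x)$ with $i'>i$. It also holds for the output and every $i'>\ell/2$.

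There are at most $\ell nm^2$ points and $\bar\ell$ forms. By Markov's inequality and (7), the probability that one of these values exceeds $\delta/2$ in absolute value, at a point of norm at most $3B$, is at most $Cnm^2Q^32^{-D}$. This is at most $0.01$ for large $C_1$.

Hence, with probability at least $0.97$, the event $\mathcal G$ holds, the reduction modulo $2B'$ has no effect, and no such value exceeds $\delta/2$. On this event, every deleted gate has zero value and gradient at each query of norm at most $3B$. At larger queries, $\psi$ vanishes. By induction over the iterations, the true and modified runs coincide.

If the output $x$ has norm above $3B$, it fails. Otherwise, $|y_{i,t}(x)|\le\frac14$ for all $i>\ell/2$, and Lemma 7 gives

$$\|x-x^*\|^2\ge\frac{\bar\ell}{32}=\frac{B^2}{128}>\frac{B^2}{200}.$$

Averaging over the seed, we find an admissible problem on which the method fails with probability at least $0.97$. ∎

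## VI. Convergence Analysis of Algorithm 1

### A. Bounding the error of an epoch

Recall that $L=1$. Let $\hat x$ minimize $F(x)+\|x-y\|^2/(2\kappa)$. We first analyze an ideal run, in which all required gradients are available and each update in Step 2 has a rounding error of norm at most $\varepsilon_1$.

**Lemma 8.** *An epoch started at $w$ returns a point $x$ with*

$$\mathbb E\|x-\hat x\|^2\le\tfrac12\|w-\hat x\|^2+46\kappa^2\varepsilon_1^2.$$

*Proof.* In both implementations, every acceptance decision reads a coin that has not yet influenced the iterates. The bracket in Step 2 is therefore an unbiased gradient estimate. Its variance is at most $\|x-w\|^2/(n\tau\pi)\le\|x-w\|^2/(8\kappa)$.

The subproblem is $2$-smooth and $\frac1\kappa$-strongly convex, so an exact gradient step contracts the distance to $\hat x$ by $1-\frac1{2\kappa}$. Let $E_h$ be the mean squared error after $h$ updates. Young's inequality gives

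$$E_{h+1}\le\Big(1+\frac1{16\kappa}\Big)\Big[\Big(1-\frac7{16\kappa}\Big)E_h+\frac{E_0}{16\kappa}\Big]+17\kappa\varepsilon_1^2\le\Big(1-\frac3{8\kappa}\Big)E_h+\frac{17E_0}{256\kappa}+17\kappa\varepsilon_1^2.$$

After $\lceil6\kappa\rceil$ updates, the coefficient of $E_0$ is at most $e^{-9/4}+\frac{17}{96}<\frac12$. ∎

### B. Proof of Theorem 2

We use the following case of [19, Proposition 4]. Let $g$ be $\bar L$-smooth and $\bar\mu$-strongly convex, with $\gamma=\bar\mu/\bar L$. Let $x^k=y^{k-1}-(\nabla g(y^{k-1})+e_k)/\bar L$, with $y^k$ as in Algorithm 1. Then

$$g(x^k)-g^*\le(1-\sqrt\gamma)^k\Big(\sqrt{2(g(x^0)-g^*)}+\sqrt{2/\bar\mu}\sum_{i\le k}\|e_i\|(1-\sqrt\gamma)^{-i/2}\Big)^2.$$

*Accuracy.* Take the Moreau envelope $g(y)=\min_x\{F(x)+\|x-y\|^2/(2\kappa)\}$. It has minimizer $x^*$, and we may take $\bar L=1/\kappa$ and $\bar\mu=1/(2Q)$. Its exact gradient step maps $y$ to $\hat x$. If the first $k$ subproblems are solved to distance $\varepsilon_2$, then

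$$\|x^k-x^*\|\le2\sqrt Q\,(1-\sqrt\gamma)^{k/2}+4Qk\varepsilon_2.$$

So $K=O(\sqrt{Q/\kappa}\,\Lambda_\epsilon)$ outer iterations suffice, with $\varepsilon_2=\sqrt\epsilon/(8QK)$.

As long as all earlier subproblems were solved, $\|y-\hat x\|\le\|y-x^*\|\le9\sqrt Q$. Take $\varepsilon_1=e^{-C\Lambda_\epsilon}$. By Lemma 8 and Markov's inequality, the next subproblem fails with probability at most $1/(30K)$. The proof of Lemma 8 also bounds the second moments of its iterates by $O(Q)$. Thus, with probability at least $0.9$, the output is accurate and all iterates have norm at most $e^{C\Lambda_\epsilon}$.

*Time.* The entries of $W^k$ are within $\sigma^k$ of $1/n$. The diameter of the network is therefore at most $(1+\log n)/(1-\sigma)$. By (1), communication takes $O(m\Lambda_\epsilon)$ iterations per epoch. Sampling in Step 2 takes $\lceil6\kappa\rceil\tau\le63m$ iterations. The total time is $T_0=O(m\sqrt{Q/\kappa}\,\Lambda_\epsilon^3)$, as claimed.

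*Budgets.* By Chernoff and union bounds, with probability at least $0.9$ the following hold in all epochs:

- Step 1 sees every component;
- no component occurs more than $h_{\max}$ times in Step 2;
- in the storing implementation, every table has at most $2sh_{\max}$ entries.

The expected number of repeated samples is at most $nrT_0/m$. With $T=30T_0$, their number exceeds $nrT/m$ with probability at most $\frac1{30}$. The method gives up if any of these conditions fails.

*Bits.* Round iterates and gradients coordinatewise to a grid of spacing $\varepsilon_1/(Cm\sqrt p)$. Each update then has error at most $\varepsilon_1$. Store the resulting integers modulo $2^b$, with $b=\lceil C\log(3nmQp/\epsilon)\rceil$. Individual gradients may overflow, but they are never decoded. Apart from the iterates, only the full sum $nm\nabla F(w)$ and sums of differences $\nabla f_{i,j}(x)-\nabla f_{i,j}(w)$ are decoded. All of these are at most $e^{C\Lambda_\epsilon}$ in norm, so they are recovered correctly. Each node keeps $O(s\Lambda_\epsilon)$ vectors and $m$ counters, which gives the memory bound.

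The total failure probability is below $\frac13$. ∎

## VII. Conclusions

For strongly convex sums of smooth functions under uniform sampling in high dimension, storage and recomputation enter the complexity only through $s+r$. This holds up to logarithmic factors under the conditions of Theorems 1 and 2. In the big data regime, the budget needed for linear speedup is about $Q^2/n$ per node. We have not settled the logarithmic factors, the case of moderate dimension, or the value of choosing indices adaptively.

## References

[1] R. Xin, U. A. Khan, and S. Kar, "Variance-reduced decentralized stochastic optimization with accelerated convergence," arXiv:1912.04230.

[2] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," NeurIPS, 2014.

[3] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," NeurIPS, 2013.

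[4] H. Hendrikx, F. Bach, and L. Massoulié, "An optimal algorithm for decentralized finite sum optimization," arXiv:2005.10675.

[5] Z. Allen-Zhu, "Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization," ICML, 2018.

[6] S. Shalev-Shwartz, "SDCA without duality, regularization, and individual convexity," ICML, 2016.

[7] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," arXiv:1901.11224.

[8] Z. Liu and B. K. H. Low, "Decentralized sum-of-nonconvex optimization," arXiv:2402.02356.

[9] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," arXiv:1605.08003.

[10] Y. Arjevani, "Limitations on variance-reduction and acceleration schemes for finite sum optimization," arXiv:1706.01686.

[11] S. J. Reddi, A. Hefny, S. Sra, B. Póczos, and A. Smola, "On variance reduction in stochastic gradient descent and its asynchronous variants," NeurIPS, 2015.

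[12] A. Raj and S. U. Stich, "k-SVRG: Variance reduction for large scale optimization," arXiv:1805.00982.

[13] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," COLT, 2022.

[14] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," STOC, 2019.

[15] J. Jaeger and S. Tessaro, "Tight time-memory trade-offs for symmetric encryption," EUROCRYPT, 2019.

[16] R. Raz and W. Zhan, "The random-query model and the memory-bounded coupon collector," ITCS, 2020.

[17] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," NeurIPS, 2015.

[18] U. Haagerup, "An example of a non nuclear C\*-algebra, which has the metric approximation property," Invent. Math., vol. 50, 1979.

[19] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," arXiv:1109.2415.
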